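\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{\LARGE \bf A Necessary and Sufficient Condition for Adaptive Control of Input-Constrained Stochastic Linear Systems with an Exogenously Varying Input Matrix}
\author{Claude}
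\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear system with measured state, an unknown constant state matrix $A$, and an unknown bounded input matrix that may change at every step, independently of the disturbances and of the controller. The disturbances are i.i.d., zero-mean and sub-Gaussian, with nonsingular covariance. The law of the input matrices ranges over a closed convex class that is preserved under conditioning on the past and shifting time, which covers both worst-case and hidden Markov models. We prove that bounded controls can achieve mean square boundedness, from every initial state and throughout the class, if and only if $A$ has spectral radius at most one and the class contains no blind law. A law is blind if the effect of the next input on some marginal mode always has mean zero given past responses. When this criterion holds, a single controller bounds all moments of the state, knowing only the dimensions and an arbitrary positive input bound. Exact conditions for drifting, sign-switching, Markov and zero-entropy input matrices follow.
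\end{abstract}

\section{Introduction}
A main reason to make a controller adaptive is that the plant changes while it operates. Actuators lose effectiveness, turn relative to the sensors, or reverse their sign. Such changes are hard to follow when the input is small and the disturbance is large, because the actuator may change many times before a reliable estimate of it can be formed. This paper determines which changes of the input matrix a bounded feedback can tolerate.

Siriya, Zhu, Ne\v{s}i\'{c} and Pu \cite{siriya22} treated the scalar plant with constant parameters, Gaussian disturbances and a pole in $[-1,1]$. They showed that saturated certainty-equivalence control gives mean square boundedness for any positive input bound, even if the control direction is unknown. They also pointed to higher dimensions and non-Gaussian disturbances as next steps. Their later work \cite{siriya23} gives high probability bounds for reachable systems with $\norm{A}\le 1$, under an excitation assumption and an input bound that dominates the noise. Related results cover predictive control \cite{lei26} and linearly parameterized nonlinear systems \cite{siriya25}. All of these learn a constant parameter. For known plants, bounded controls stabilize every stabilizable noise-free system of spectral radius at most one \cite{yang97}, and give mean square boundedness when the plant is also Lyapunov stable \cite{ramponi10,chatterjee12}.

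Unknown control directions have been studied without input constraints since \cite{nussbaum83}. In continuous time, extremum seeking handles directions that vary in time by dithering much faster than they vary \cite{scheinker13}. Discrete time does not allow this, and feedback then has exact limits. Such limits are known for unknown Lipschitz nonlinearities \cite{xie00}, for jump linear systems \cite{xue01}, and for scalar systems with i.i.d.\ actuation gains \cite{ranade19}. These three results concern unconstrained inputs.

We are not aware of a published characterization of the time variation that can be tolerated under input constraints and stochastic disturbances. We give one for a measured state, a constant $A$, nondegenerate sub-Gaussian disturbances, and a bounded input matrix that does not react to the closed loop (A1--A2 below). We make three contributions.

Firstly, we show that there are only two obstructions to mean square boundedness from all initial states. One is an eigenvalue of $A$ outside the closed unit disk. The other is a law in the uncertainty class under which some marginal mode is a martingale whatever the controller does. The criterion involves neither the disturbance distribution nor the input bound.

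Secondly, we construct one controller that bounds every moment of the state whenever neither obstruction is present. It is not given $A$, the uncertainty class or the disturbance distribution. Jordan blocks on the unit circle are allowed, and the input matrix is never estimated. The controller serves as an existence proof, and we make no claim that its transients are practical.

Thirdly, we evaluate the criterion for four standard models. For example, let $(A,B)$ be stabilizable, with spectral radius one and at least two inputs. Let the input matrix be $B\Theta_t$, where the singular values of $\Theta_t$ lie in $[\beta,\bar\beta]$ and $\beta>0$. Then a drift $\norm{\Theta_{t+1}-\Theta_t}\le\kappa$ can be tolerated if and only if $\kappa<\sqrt2\beta$.

Several ingredients are borrowed. From \cite{siriya22} we take the principle that rare learning failures are harmless when the state grows only polynomially, and the use of the least squares bound of \cite{simchowitz18}. Searching through a countable family of controllers goes back to \cite{martensson85}. Our steering rule is a form of Blackwell's approachability strategy \cite{blackwell56} and of control with a guide \cite{krasovskii88}.

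\paragraph*{Notation} We write $\mathbb{N}_0$ for the nonnegative integers, $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the induced norm, and $\rho(A)$ for the spectral radius. The semidefinite order is $\preceq$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. A random vector $W$ is $\sigma^2$-sub-Gaussian if $\E e^{y^\top W}\le e^{\sigma^2|y|^2/2}$ for all $y$. Sequence spaces carry the product topology.

\section{Problem Setup}
The plant is
\begin{equation}\label{eq:plant}
X_{t+1}=AX_t+B_tU_t+W_t,\quad t\in\mathbb{N}_0,\quad X_0=x_0,
\end{equation}
with $X_t\in\R^n$ and $U_t\in\R^m$. The matrices $B_t$ lie in a compact set $\mathcal{B}\subset\R^{n\times m}$ and are not observed. A \emph{policy} chooses $U_t$ as a measurable function of $X_0,\dots,X_t$ and $V_0,\dots,V_t$, where the $V_t$ are i.i.d.\ uniform on $[0,1]$ and serve for randomization. The three sequences $(W_t)$, $(V_t)$ and $(B_t)$ are mutually independent. We assume the following.

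\begin{description}
\item[A1.] The $W_t$ are i.i.d., zero-mean and sub-Gaussian, with positive definite covariance.
\item[A2.] The law $\mu$ of $(B_t)$ belongs to a nonempty, convex, weakly closed set $\cS$ of probability measures on $\mathcal{B}^{\mathbb{N}_0}$. For every $\mu\in\cS$ and $t$, the conditional law of $(B_{t+s})_{s\ge0}$ given $B_0,\dots,B_{t-1}$ almost surely belongs to $\cS$.
\end{description}

\begin{remark}
A2 says that the prior information stays valid at every time. Let $\cD\subset\mathcal{B}^{\mathbb{N}_0}$ be a nonempty closed set that the left shift maps into itself. Then the set $\mathcal{P}(\cD)$ of all laws on $\cD$ satisfies A2. This describes rate bounds, dwell times and forbidden switching patterns. The laws of a finite Markov chain with arbitrary initial distribution also satisfy A2.
\end{remark}

Given $U_{\max}>0$, we seek a policy with two properties.
\begin{description}
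\item[G1.] $|U_t|\le U_{\max}$ for all $t$.
\item[G2.] $\sup_t\E_\mu|X_t|^2<\infty$ for every $\mu\in\cS$.
\end{description}

\begin{remark}
We keep $A$ constant because even a known, arbitrarily slow drift of $A$ can defeat all bounded controls. Let $J=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, let $R$ be the rotation by a small angle $\theta>0$, and put $A_t=R^{-t}JR^t$. Then $\rho(A_t)=1$. However, $R^tX_t$ has state matrix $RJ$, whose determinant is $1$ and whose trace is $2\cos\theta+\sin\theta>2$. It is therefore exponentially unstable.
\end{remark}

\section{Method and Main Result}
Algorithm \ref{alg} gives the controller. In it, $X$ denotes the current state and $\eta:=1/(8n)$. Each pass through the outer loop is an \emph{episode}, and each pass through the for loop is an \emph{attempt}.

\begin{algorithm}[H]
\caption{Probing and steering with bounded inputs}\label{alg}
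\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $n$, $m$, $U_{\max}>0$
\LOOP
  \STATE $r\leftarrow 16+|X|$
  \FOR{$i=1,\dots,\lceil\log\log r\rceil$}
    \STATE $H\leftarrow\lceil\max(r,|X|)^{16}\rceil$ and $h\leftarrow H$
    \STATE Apply zero input for $H$ steps; compute $\hat A$ by \eqref{eq:ls}
    \WHILE{$h>r^{1/(4n)}$}
      \STATE $h\leftarrow\lfloor h^{1-\eta}\rfloor$
      \STATE Run the steering phase $(\mathsf{T}_i,\hat A,h)$
    \ENDWHILE
    \STATE \textbf{if} $|X|\le\sqrt r$ \textbf{then} end the episode
  \ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We define its components in turn, counting time from the start of each. The idle period gives the least squares estimate
\begin{equation}\label{eq:ls}
\hat A\in\argmin_{A'}\sum_{t=1}^{H-1}|X_{t+1}-A'X_t|^2.
\end{equation}
Here and below, ties are broken by least Euclidean norm.

\emph{Tests.} A test consists of an integer $j\ge0$, rational vectors $u_0,\dots,u_j\in\R^m$ of norm at most $U_{\max}$, rational vectors $\xi_0,\dots,\xi_{j-1}\in\R^n$, and a phase $\varphi\in\{0,\pi/2\}$. To run it on a block of $N>j$ steps, draw independent fair signs $\sigma_0,\dots,\sigma_{j-1}$ and apply
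\begin{equation}\label{eq:test}
U_s=\begin{cases}
\sigma_su_s,& s<j,\\
u_j\cos\big(\varphi+\sum_{l<j}\sigma_l\xi_l^\top Y_l\big),& s=j,\\
0,& j<s<N,
\end{cases}
\end{equation}
where $Y_l:=X_{l+1}-\hat AX_l$ are the residuals. A test thus probes $j$ times and then acts once.

\emph{Tables.} A table $\mathsf{T}$ consists of a block length $N$, a grid of half-open cubes in $\R^n$ with rational side and a vertex at the origin, and a finite nonempty list of tests with $j<N$ for each cube that meets the unit sphere. Lists may contain repetitions. To run $\mathsf{T}$ \emph{in direction} $v\ne0$, run a test drawn uniformly from the list of the cube containing $v/|v|$. For $v=0$, apply zero input for $N$ steps. There are countably many tables. We enumerate them as $\mathsf{T}_1,\mathsf{T}_2,\dots$, with repetitions, so that $\mathsf{T}_i$ has block length at most $i$.

\emph{Steering.} The phase $(\mathsf{T},\hat A,h)$ lasts $h$ blocks. Write $x_k:=X_{Nk}$ and
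\[
\hat F:=\hat A^N,\quad \hat G:=\sum_{k<h}\hat F^k(\hat F^k)^\top,\quad M_k:=\hat G^{-1/2}\hat F^{h-1-k}.
\]
Choose $a_0,\dots,a_{h-1}\in\R^n$ to minimize $\max_k|a_k|$ subject to
\begin{equation}\label{eq:guide}
\hat F^hx_0+\sum_{k<h}\hat F^{h-1-k}a_k=0.
\end{equation}
These are the inputs of a fictitious, fully actuated system. Set $e_0:=0$. In block $k$, run $\mathsf{T}$ in direction $v_k:=M_k^\top e_k$, and then update
\begin{equation}\label{eq:error}
e_{k+1}:=e_k+M_k(x_{k+1}-\hat Fx_k-a_k).
\end{equation}

Every input is zero or given by \eqref{eq:test}, so G1 holds. Whether G2 can be achieved depends on the following notion. Let $\cC\subset\R^n$ be the real spectral subspace of $A^\top$ for the eigenvalues of modulus one.

\begin{definition}\label{def:blind}
A \emph{costate} is a sequence $(p_t)_{t\ge0}$ in $\cC\setminus\{0\}$ with $p_t=A^\top p_{t+1}$. A law $\mu$ is \emph{blind} if there is a costate such that
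\begin{equation}\label{eq:blind}
\E_\mu\big[B_t^\top p_{t+1}\mid B_0u_0,\dots,B_{t-1}u_{t-1}\big]=0
\end{equation}
for all $t\ge0$ and all deterministic $u_0,\dots,u_{t-1}\in\R^m$.
\end{definition}

Since $A^\top$ is invertible on $\cC$, each nonzero $p_0\in\cC$ determines one costate. Along it,
\begin{equation}\label{eq:mode}
p_{t+1}^\top X_{t+1}-p_t^\top X_t=p_{t+1}^\top(B_tU_t+W_t).
\end{equation}
So \eqref{eq:blind} says that, given the noise-free responses to past inputs, the next input has no expected effect on this mode.

\begin{theorem}\label{thm:main}
Suppose A1--A2 hold. The following are equivalent.
\begin{enumerate}
\item There is $U_{\max}<\infty$ such that, for every $x_0$, some policy achieves G1 and G2. The policy may depend on $x_0$, $A$, $\cS$ and the law of $W_t$.
\item $\rho(A)\le1$ and $\cS$ contains no blind law.
\item For every $U_{\max}>0$, $x_0\in\R^n$ and $q\ge1$, Algorithm \ref{alg} achieves G1 and
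\[
\sup_{\mu\in\cS}\ \sup_{t\in\mathbb{N}_0}\E_\mu|X_t|^q<\infty.
\]
\end{enumerate}
Moreover, let $\mu$ be blind, and fix $x_0$ and any policy with bounded inputs. Then for $\mu$-almost every fixed sequence of input matrices, $\sup_t\E|X_t|^2=\infty$.
\end{theorem}

\begin{remark}
It matters that \eqref{eq:blind} conditions on responses and not on the past matrices. Let $n=m=2$ and $A=I$. Let the $B_{2k}$ be independent Haar-distributed orthogonal matrices, and put $B_{2k+1}=\det(B_{2k})I$. Every second matrix is determined by its predecessor. The law is still blind, because $B_{2k}u$ is independent of $\det B_{2k}$ for each $u$.
\end{remark}

\section{Proof of Main Result}
We outline the argument, prove the supporting results, and then combine them.

\subsection{Proof Idea for Theorem \ref{thm:main}}
Under a blind law, the mode \eqref{eq:mode} is a martingale for every policy, and so it diffuses (Lemma \ref{lem:blind}). If no law is blind, a separation argument gives a table that moves the state, in the mean, against any chosen direction in $\cC$ (Lemma \ref{lem:table}). The disturbance only multiplies the mean effect of each test by a positive constant. This is why its size does not enter the criterion.

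That small mean effect is enough to follow a fully actuated system with still smaller inputs. A steering phase of $h$ blocks then leaves an error not much larger than the noise accumulated during the phase (Lemma \ref{lem:steer}). This error can be removed by a much shorter phase, which explains the decreasing horizons in Algorithm \ref{alg}. One idle period estimates $A$ well enough for all of them (Lemma \ref{lem:idle}). Each wrong table tried earlier raises the size of the state to a fixed power at most. An episode therefore has polynomial cost, and reduces the state from order $r$ to $\sqrt r$ except with very small probability (Lemma \ref{lem:episode}).

\subsection{Supporting Results}
Let $\cF_t$ be generated by $(B_s,W_s,V_s)_{s<t}$. Given $\cF_\tau$ at a finite stopping time $\tau$, the future input matrices have a law in $\cS$, by A2. They are also independent of the future disturbances and randomization. We therefore state the lemmas at time zero with deterministic data, and apply them conditionally at later times.

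In Lemmas \ref{lem:table}--\ref{lem:episode} we assume A1--A2 and condition 2) of Theorem \ref{thm:main}. Positive constants $c,C$ may change from line to line. They may depend on $A$, $\mathcal{B}$, $\cS$, $U_{\max}$ and the law of $W_t$. They do not depend on $\mu\in\cS$, the horizons or the initial state.

When a test is run with the \emph{exact} residuals $Y_l=B_lU_l+W_l$, we denote the block increment by
\[
D:=\sum_{s<N}A^{N-1-s}(B_sU_s+W_s).
\]

\begin{lemma}\label{lem:table}
There are a table $\mathsf{T}_*$ and $\delta>0$ such that, for all $v\in\R^n$ and $\mu\in\cS$, running $\mathsf{T}_*$ in direction $v$ with exact residuals gives
\[
\E_\mu[v^\top D]\le-\delta|v|+C\dist(v,\cC).
\]
\end{lemma}

\begin{proof}
If $\cC=\{0\}$, any table works. Otherwise fix a costate $p$. For a test $\tau$, define a continuous function on $\mathcal{B}^{\mathbb{N}_0}$ by
\[
f_\tau(b):=p_{j+1}^\top b_ju_j\cos\Big(\varphi+\sum_{l<j}\xi_l^\top b_lu_l\Big).
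\]
The probes have mean zero given $(B_t)$. Also $\sigma_lY_l=B_lu_l+\sigma_lW_l$, where the $\sigma_lW_l$ are independent and symmetric. Hence
\begin{equation}\label{eq:payoff}
\E_\mu\sum_sp_{s+1}^\top B_sU_s=\chi_\tau\int f_\tau\,d\mu,
\end{equation}
where $\chi_\tau:=\prod_{l<j}\E\cos(\xi_l^\top W_0)$. Fix a ball about the origin on which $\E\cos(\xi^\top W_0)>0$. Let $\mathcal{E}$ be the linear span of the $f_\tau$ over tests whose $\xi_l$ all lie in this ball. For these tests, $\chi_\tau>0$.

Suppose that $\mu\in\cS$ annihilates $\mathcal{E}$. Varying $u_j$ and $\varphi$ gives, for every $j$,
\[
\int b_j^\top p_{j+1}\exp\Big(\mathrm{i}\sum_{l<j}\xi_l^\top b_lu_l\Big)d\mu(b)=0
\]
for all small rational $\xi_l$ and $u_l$. The integral is an entire function of these variables, so it vanishes identically. Uniqueness of Fourier transforms then gives \eqref{eq:blind}, contrary to assumption.

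Thus the compact convex set $\cS$ is disjoint from the annihilator $\mathcal{E}^\perp$, which is a weak-$*$ closed subspace of the signed measures. By the Hahn--Banach theorem, some continuous $f$ has integral zero against every element of $\mathcal{E}^\perp$, and $\int f\,d\mu\le-2$ on $\cS$. The first property puts $f$ in the uniform closure of $\mathcal{E}$. So a finite combination satisfies
\[
\sum_ic_i\int f_{\tau_i}\,d\mu\le-1\qquad\text{for all }\mu\in\cS.
\]
Changing the sign of $u_j$ where needed, we may take $c_i>0$. Draw $\tau_i$ with probability proportional to $c_i/\chi_{\tau_i}$, and approximate these probabilities by rationals. This yields a list for which the left side of \eqref{eq:payoff} is at most a negative constant, uniformly on $\cS$.

That left side is linear in $p_0$, with coefficients bounded uniformly in $\mu$. The same list therefore works for all nearby $p_0$, and finitely many lists $L_i$ suffice for the unit sphere of $\cC$. Take $N$ larger than every $j$ that occurs in them. The left side of \eqref{eq:payoff} then equals $\E_\mu[p_N^\top D]$, and $p_0\mapsto p_N$ is a linear automorphism of $\cC$. Hence, for some $\delta>0$, the open sets
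\[
O_i:=\Big\{v\in\R^n:\sup_{\mu\in\cS}\E_\mu[v^\top D]<-\delta\text{ under }L_i\Big\}
\]
cover the unit sphere of $\cC$.

Choose $\epsilon>0$ so that every closed ball of radius $3\epsilon$ centered on that sphere lies in some $O_i$. Take a grid whose cubes have diameter less than $\epsilon$. A cube that contains a unit vector within distance $\epsilon$ of $\cC$ lies in some $O_i$, and we assign it the list $L_i$. Assign the other cubes arbitrary lists. A unit vector $v$ now satisfies either $\E_\mu[v^\top D]\le-\delta$ or $\dist(v,\cC)>\epsilon$. Since $\E_\mu D$ is uniformly bounded, the claim follows by homogeneity.
\end{proof}

From now on, $N$ is the block length of $\mathsf{T}_*$ and $F:=A^N$. Put
\[
G_h:=\sum_{k<h}F^k(F^k)^\top,\qquad \Gamma_t:=\sum_{s<t}A^s(A^s)^\top,
\]
and $\norm{x}_h:=|G_h^{-1/2}x|$. Note that $\norm{x}_h\le\norm{x}_1=|x|$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues in the open unit disk. Then $\dist(v,\cC)\le|\Pi^\top v|$. The next lemma is linear algebra and is proved in the Appendix.

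\begin{lemma}\label{lem:norm}
For all $h\ge1$ and $x\in\R^n$:
\begin{enumerate}
\item $cG_h\preceq\Gamma_h\preceq\Gamma_{Nh}\preceq CG_h$;
\item $\norm{A^tx}_h\le C\norm{x}_h$ for $0\le t\le Nh$;
\item $\norm{x}_{h'}\le C(h/h')^n\norm{x}_h$ for $1\le h'\le h$;
\item there is a path $z_{k+1}=Fz_k+a_k^*$ from $z_0=x$ to $z_h=0$ with $|a_k^*|\le Ch^{-1/2}\norm{x}_h$ and $\norm{z_k}_h\le C\norm{x}_h$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:steer}
There is $\epsilon_0>0$ such that the following holds for all large $h$ and all $\mu\in\cS$. If
\begin{equation}\label{eq:steerhyp}
\norm{x_0}_h\le h^{1/3},\qquad \sqrt h\,\norm{(\hat A-A)G_h^{1/2}}\le\epsilon_0,
\end{equation}
then the phase $(\mathsf{T}_*,\hat A,h)$ ends with $\norm{x_h}_h\le h^{1/8}$, with probability at least $1-\exp(-h^c)$.
\end{lemma}

\begin{proof}
We take $\epsilon_0\le1$. The constants $C$ in this proof do not depend on $\epsilon_0$. Summing \eqref{eq:error} and using \eqref{eq:guide} gives $e_h=\hat G^{-1/2}x_h$. Also $\sum_kM_kM_k^\top=I$, so
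\begin{equation}\label{eq:Msum}
\sum_k\norm{M_k}^2\le n,\qquad\sum_k\norm{M_k}\le\sqrt{nh}.
\end{equation}
The same bounds hold for the matrices $G_h^{-1/2}F^k$, $k<h$.

\emph{Step 1: the estimated model.} By \eqref{eq:steerhyp}, $\norm{\hat A-A}\le1$. Write
\[
\Delta:=\hat F-F=\sum_{s<N}\hat A^{N-1-s}(\hat A-A)A^s.
\]
By \eqref{eq:steerhyp} and part 2) of Lemma \ref{lem:norm}, for all $z$,
\begin{equation}\label{eq:mismatch}
|(\hat A-A)z|+|\Delta z|\le C\epsilon_0h^{-1/2}\norm{z}_h.
\end{equation}
It follows that $\norm{\Delta}\le Ch^{-1/2}$ and $\sum_{l<h}\norm{\Delta F^l}\le C\epsilon_0$. We use the identity
\begin{equation}\label{eq:duhamel}
\hat F^k=F^k+\sum_{l<k}\hat F^{k-1-l}\Delta F^l
\end{equation}
twice. First, multiply it on the left by $y^\top$ and apply Young's convolution inequality over $k<h$. This gives
\[
(y^\top\hat Gy)^{1/2}\le(y^\top G_hy)^{1/2}+C\epsilon_0(y^\top\hat Gy)^{1/2},
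\]
so $\hat G\preceq4G_h$ if $\epsilon_0$ is small. Second, multiply \eqref{eq:duhamel} by $\hat G^{-1/2}$ on the left and by $\Pi$ on the right. Since $\hat G\succeq I$,
\begin{equation}\label{eq:stable}
\sum_k\norm{M_k\Pi}\le\big(1+\sqrt{nh}\,\norm{\Delta}\big)\sum_{l\ge0}\norm{F^l\Pi}\le C.
\end{equation}
Finally, take the path from $x_0$ in part 4) of Lemma \ref{lem:norm}. The inputs $a_k^*-\Delta z_k$ produce the same path under $\hat F$, so they satisfy \eqref{eq:guide}. By minimality and \eqref{eq:mismatch}, $\max_k|a_k|\le Ch^{-1/6}$.

\emph{Step 2: one block.} Put $\ell:=h^{1/10}$. Let $\Omega_h$ be the event that $\sum_{t<Nh}|W_t|^2\le C_1h$ and $\max_{t<Nh}|W_t|^2\le\ell$. By A1, for a suitable constant $C_1$ its complement has probability at most $Che^{-c\ell}$. On $\Omega_h$, parts 1) and 2) of Lemma \ref{lem:norm} give, for $t\le Nh$,
\begin{align*}
\norm{X_t}_h&\le C\norm{x_0}_h+C\Big(\sum_{s<t}|B_sU_s+W_s|^2\Big)^{1/2}\\
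&\le C\sqrt h.
\end{align*}
By \eqref{eq:mismatch}, every residual is then within $C\epsilon_0$ of the exact one, and $|\Delta x_k|\le C\epsilon_0$.

Let $D_k$ be the increment that block $k$ would have with exact residuals, using the same test, signs, input matrices and disturbances. The probes do not depend on the residuals. The remaining input in \eqref{eq:test} is Lipschitz in them, and $\mathsf{T}_*$ has finitely many tests. So on $\Omega_h$,
\begin{equation}\label{eq:close}
|x_{k+1}-\hat Fx_k-a_k-D_k|\le C\epsilon_0+Ch^{-1/6}\le\delta,
\end{equation}
once $\epsilon_0$ is small and $h$ is large. Put $\bar D_k:=\E[D_k\mid\cF_{Nk}]$. Lemma \ref{lem:table} gives
\[
v_k^\top\bar D_k\le-\delta|v_k|+C\norm{M_k\Pi}\,|e_k|.
\]
Now square \eqref{eq:error}. The term $-\delta|v_k|$ absorbs the error in \eqref{eq:close}, and $|D_k|^2\le C\ell$ on $\Omega_h$. Therefore, on $\Omega_h$,
\begin{align*}
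|e_{k+1}|^2&\le|e_k|^2+2v_k^\top(D_k-\bar D_k)\\
&\quad+C\norm{M_k\Pi}\,|e_k|+C\ell\norm{M_k}^2.
\end{align*}

\emph{Step 3: summation.} Let $\nu$ be the first $k\le h$ with $|e_k|>\ell$, and let $\nu=h$ if there is none. By \eqref{eq:Msum} and \eqref{eq:stable}, on $\Omega_h$,
\[
|e_\nu|^2\le2\sum_{k<\nu}v_k^\top(D_k-\bar D_k)+C\ell.
\]
The vectors $D_k-\bar D_k$ are conditionally $C$-sub-Gaussian, and $|v_k|\le\ell\norm{M_k}$ for $k<\nu$. By \eqref{eq:Msum}, the stopped sum is $C\ell^2$-sub-Gaussian. It exceeds $\ell^2/4$ with probability at most $e^{-c\ell^2}$. If it does not and $\Omega_h$ occurs, then $|e_\nu|\le\ell$ for large $h$, and so $\nu=h$. In that case $\norm{x_h}_h\le2|e_h|\le2\ell\le h^{1/8}$.
\end{proof}

To obtain \eqref{eq:steerhyp} we use the following special case of a published least squares bound.

\begin{proposition}\label{prop:ls}
\cite[Theorem 2.4]{simchowitz18} Let $Z_t\in\R^n$ be adapted to $(\cF_t)$, and let $R_t=\theta Z_t+W_t\in\R^n$. Here $W_t$ is $\cF_{t+1}$-measurable and, given $\cF_t$, zero-mean and $\sigma^2$-sub-Gaussian. Let $\alpha,\vartheta\in(0,1)$, $0<\gamma\le\bar\gamma$ and $k\ge1$. Suppose that for all unit vectors $\zeta$ and all $j\ge0$,
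\begin{equation}\label{eq:bmsb}
\frac1k\sum_{i=1}^kP\big(|\zeta^\top Z_{j+i}|^2\ge\gamma\mid\cF_j\big)\ge\vartheta,
\end{equation}
and that $P(\sum_{t=1}^TZ_tZ_t^\top\not\preceq T\bar\gamma I)\le\alpha$. Put
\[
\Lambda:=\log(1/\alpha)+2n\log(10/\vartheta)+n\log(\bar\gamma/\gamma).
\]
If $T\ge10k\Lambda/\vartheta^2$, then with probability at least $1-3\alpha$ the least squares estimate from $(Z_t,R_t)_{t=1}^T$ satisfies
\[
\norm{\hat\theta-\theta}\le\frac{90\sigma}{\vartheta}\sqrt{\frac{\Lambda}{T\gamma}}.
\]
\end{proposition}

\begin{lemma}\label{lem:idle}
Let $H$ be large, $|X_0|\le H^{1/16}$, and $U_t=0$ for $t<H$. With probability at least $1-\exp(-H^c)$, we have $\norm{X_H}_H\le H^{1/8}$, and the estimate \eqref{eq:ls} satisfies the second inequality in \eqref{eq:steerhyp} for all $h\le H^{1-\eta}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:norm}, $\norm{A^HX_0}_H\le CH^{1/16}$, and the vector $G_H^{-1/2}(X_H-A^HX_0)$ is $C$-sub-Gaussian. This proves the first claim.

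The left side of the second inequality in \eqref{eq:steerhyp} is nondecreasing in $h$, so it suffices to treat $h=\lfloor H^{1-\eta}\rfloor$. Apply Proposition \ref{prop:ls} with $T=H-1$, $Z_t=G_h^{-1/2}X_t$ and $R_t=X_{t+1}$. Then $\theta=AG_h^{1/2}$ and $\hat\theta=\hat AG_h^{1/2}$.

Given $\cF_j$, the variable $\zeta^\top Z_{j+i}$ is a constant plus a linear form in $i$ independent disturbances. For $i\ge h$, its variance is at least $c$, by A1 and part 1) of Lemma \ref{lem:norm}. By A1, its fourth moment is at most $C$ times the square of its second moment. The Paley--Zygmund inequality gives \eqref{eq:bmsb} with $k=2h$, and with $\gamma,\vartheta$ independent of $H$.

Since $\rho(A)\le1$, we have $\E\sum_{t\le T}|Z_t|^2\le H^C$. By Markov's inequality we may take $\alpha=\exp(-H^{\eta/2})$ and $\bar\gamma=H^C/\alpha$. Then $\Lambda\le CH^{\eta/2}$, so $T\ge10k\Lambda/\vartheta^2$ for large $H$. With probability at least $1-3\alpha$,
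\[
\sqrt h\,\norm{\hat\theta-\theta}\le CH^{(1-\eta)/2}H^{\eta/4-1/2}=CH^{-\eta/4}.
\]
This is at most $\epsilon_0$ for large $H$.
\end{proof}

\begin{lemma}\label{lem:episode}
Consider an episode that starts at $x$ and ends at $X'$. Put $r=16+|x|$ and $r'=16+|X'|$. Let $R$ be the maximum of its length and of the norms of its states, including $X'$. There is $K_*\ge1$ such that, for all $q\ge1$ and $\mu\in\cS$,
\[
\E[(r')^q]\le C_qr^{q/2},\qquad\E[R^q]\le C_qr^{K_*q}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a bound for arbitrary tables.} The variable $Z:=\sup_t|W_t|/(1+t)$ has a sub-Gaussian tail. We have $\norm{A^t}\le C(1+t)^{n-1}$ and the inputs are bounded. Hence $|X_t|\le Q(1+t)^{n+1}$ for all $t$, where $Q:=C(r+Z)\ge r$.

Let $t_i$ be the time at which attempt $i$ ends, with $t_0=0$, and put $Q_i:=Q(1+t_i)^{n+1}$. Attempt $i+1$ uses $H\le Q_i^{17}$. Its horizons are distinct positive integers below $H$, and its block length is at most $i+1\le H$. It therefore lasts at most $H^4$ steps. This gives $Q_{i+1}\le Q_i^K$ with $K:=70(n+1)$. Thus
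\begin{equation}\label{eq:crude}
R\le Q^{K^i}\quad\text{if there are at most $i$ attempts.}
\end{equation}
For $a\ge1$ we have $\E Q^a\le(C(r+a))^a$. There are at most $\lceil\log\log r\rceil$ attempts, so
\begin{equation}\label{eq:quasi}
\E[R^{2q}]\le\exp\big(C_q(\log r)^C\big).
\end{equation}
This proves the lemma for bounded $r$.

\emph{Step 2: the right table.} Let $\mathsf{T}_*=\mathsf{T}_{i_*}$, and take $r$ large enough that $i_*\le\log\log r$. Suppose that attempt $i_*$ is started. If $\norm{z}_h\le h^{1/8}$ and $h'=\lfloor h^{1-\eta}\rfloor$, then part 3) of Lemma \ref{lem:norm} gives, for large $h$,
\[
\norm{z}_{h'}\le Ch^{\eta n+1/8}=Ch^{1/4}\le(h')^{1/3},
\]
because $1-\eta\ge7/8$. So the conclusion of Lemma \ref{lem:idle} gives \eqref{eq:steerhyp} for the first phase. Together with it, the conclusion of Lemma \ref{lem:steer} for each phase gives \eqref{eq:steerhyp} for the next.

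The horizons are distinct integers, none below $\lfloor r^{(1-\eta)/(4n)}\rfloor$. The failure probabilities therefore sum to at most $\exp(-r^c)$. If no failure occurs, the last horizon satisfies $h\le r^{1/(4n)}$, and the final state has norm at most $Ch^{n+1/8}\le\sqrt r$.

\emph{Step 3: moments.} Let $\mathcal{N}$ be the event that attempt $i_*$ is started and ends with $|X|>\sqrt r$. We have shown that $P(\mathcal{N})\le\exp(-r^c)$. By \eqref{eq:quasi} and the Cauchy--Schwarz inequality, $\E[R^q\mathbf{1}_{\mathcal{N}}]\le C_q$. Outside $\mathcal{N}$, we have $r'\le16+\sqrt r$, and \eqref{eq:crude} holds with $i=i_*$. Since always $r'\le16+R$, both claims follow with $K_*=K^{i_*}$.
\end{proof}

The last lemma gives the converse. It does not use A2 or condition 2), and the policy may depend on $\mu$.

\begin{lemma}\label{lem:blind}
Suppose A1 holds and $\mu$ is blind. For every $x_0$, every policy with bounded inputs and every $L>0$,
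\[
\sum_{t=T}^{2T-1}P_\mu(|X_t|\le L)=O(\sqrt T)\quad\text{as }T\to\infty.
\]
\end{lemma}

\begin{proof}
We first extend \eqref{eq:blind} to inputs chosen by feedback. Let $\mathcal{H}_j$ be generated by the whole sequences $(W_s)$ and $(V_s)$, and by $B_sU_s$ for $s<j$. Then $X_j$ and $U_j$ are $\mathcal{H}_j$-measurable. Fix $t$. We claim that for $j=0,\dots,t$,
\begin{equation}\label{eq:induct}
\E\Big[B_t^\top p_{t+1}\,Z\prod_{s=j}^{t-1}\phi_s(B_su_s)\Big]=0
\end{equation}
for all bounded $\mathcal{H}_j$-measurable $Z$, bounded continuous $\phi_s$ and deterministic $u_s$.

For $j=0$, this follows from \eqref{eq:blind} and independence. Suppose it holds for some $j<t$. By absorbing indicators into $Z$, we may replace $u_j$ by any $\mathcal{H}_j$-measurable vector with finitely many values. By dominated convergence, we may replace it by $U_j$. The products $Z\phi_j(B_jU_j)$ form a multiplicative class generating $\mathcal{H}_{j+1}$. The monotone class theorem then gives \eqref{eq:induct} for $j+1$. The case $j=t$ says that $\E[B_t^\top p_{t+1}\mid\mathcal{H}_t]=0$.

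By \eqref{eq:mode}, $p_t^\top X_t$ is therefore a martingale for the filtration generated by $(X_s,V_s)_{s\le t}$. Its increments have conditional variance at least $c|p_{t+1}|^2$ and conditional fourth moment at most $C|p_{t+1}|^4$. The Jordan form shows that $|p_t|\asymp(1+t)^d$ for an integer $d\ge0$. Put $S_t:=T^{-d}p_t^\top X_t$. Then $\E S_{2T}^2=O(T)$. For $T\le t<2T$, the Paley--Zygmund inequality shows that $\min((S_{t+1}-S_t)^2,1)$ has conditional mean at least $c$.

Let $f(z):=\sqrt{1+z^2}$. The remainder $f(z+w)-f(z)-f'(z)w$ is nonnegative. For $|z|\le CL$, it is at least $c_L\min(w^2,1)$ with $c_L>0$. Since $|X_t|\le L$ implies $|S_t|\le CL$, summing over $t$ gives
\[
c\,c_L\sum_{t=T}^{2T-1}P_\mu(|X_t|\le L)\le\E f(S_{2T})=O(\sqrt T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Condition 3) clearly implies 1).

\emph{1) implies 2).} Suppose that $w^*A=\lambda w^*$ with $w\ne0$ and $|\lambda|>1$. Under G1,
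\[
|\E w^*X_{t+1}|\ge|\lambda|\,|\E w^*X_t|-C,
\]
where $C$ does not depend on $x_0$. The mean diverges when $|w^*x_0|$ is large, so G2 fails. Suppose next that $\mu\in\cS$ is blind. G2 would give an $L$ with $P_\mu(|X_t|\le L)\ge1/2$ for all $t$, contradicting Lemma \ref{lem:blind}.

For the final assertion of the theorem, let $\alpha$ be the $\mu$-measure of the fixed sequences for which $\sup_t\E|X_t|^2\le L^2/2$. Then $P_\mu(|X_t|\le L)\ge\alpha/2$ for all $t$. Lemma \ref{lem:blind} forces $\alpha=0$, for every integer $L\ge1$.

\emph{2) implies 3).} Fix $q$ and $x_0$; constants may now depend on them. Put $q':=K_*(q+2)$. By Lemma \ref{lem:episode}, there is $r_*\ge16+|x_0|$ such that $\E[(r')^{q'}]\le r^{q'}/2$ whenever $r>r_*$. Call an episode \emph{low} if $r\le r_*$. The first episode is low. An \emph{excursion} runs from the start of a low episode to the start of the next low one.

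Consider an excursion, and condition on the past at its start. Number its episodes $j=0,\dots,\nu-1$, and let $r_j,R_j$ be their quantities from Lemma \ref{lem:episode}. The event $\{j<\nu\}$ is known at the start of episode $j$. By induction, $\E[r_j^{q'}\mathbf{1}_{j<\nu}]\le C2^{-j}$. Lemma \ref{lem:episode} then gives
\[
\E[R_j^{q+2}\mathbf{1}_{j<\nu}]\le C2^{-j}.
\]
By Minkowski's inequality, $\bar R:=\sum_{j<\nu}R_j$ satisfies $\E[\bar R^{q+2}]\le C$. It bounds both the length of the excursion and the norm of the state during it.

Each time $t$ belongs to an excursion that starts at some $s\le t$. For that excursion $\bar R\ge t-s+1$, and so $|X_t|^q\le\bar R^{q+2}/(t-s+1)^2$. Summing over $s$ and conditioning on $\cF_s$, we get
\[
\E_\mu|X_t|^q\le\sum_{s=0}^t\frac{C}{(t-s+1)^2}\le2C.
\]
The constant depends on neither $t$ nor $\mu\in\cS$.
\end{proof}

\section{Examples}
We now evaluate the criterion for four models. A1 holds throughout. We call a class \emph{adaptively stabilizable} if the conditions of Theorem \ref{thm:main} hold, and we identify a set $\cD$ of sequences with $\mathcal{P}(\cD)$. If $\cD$ carries a blind law, then every policy with bounded inputs fails on some fixed sequence in $\cD$.

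We will use one fact repeatedly. If $(A,B)$ is stabilizable and $p$ is a costate, then
\begin{equation}\label{eq:pbh}
B^\top p_t\ne0\quad\text{for infinitely many }t.
\end{equation}
Otherwise a tail of $(p_t)$ would span a nonzero $A^\top$-invariant subspace of $\cC\cap\ker B^\top$, contradicting the Popov--Belevitch--Hautus test.

\begin{corollary}[Drifting gain]\label{cor:drift}
Let $(A,B)$ be stabilizable, $\rho(A)=1$, $m\ge2$, $\kappa\ge0$ and $0<\beta\le\bar\beta<\infty$. Consider all sequences $B_t=B\Theta_t$, where $\Theta_t\in\R^{m\times m}$ has its singular values in $[\beta,\bar\beta]$ and $\norm{\Theta_{t+1}-\Theta_t}\le\kappa$. This class is adaptively stabilizable if and only if $\kappa<\sqrt2\beta$.
\end{corollary}

\begin{proof}
Let $\kappa<\sqrt2\beta$, and let $p$ be a costate. By \eqref{eq:pbh}, choose $t\ge1$ with $y:=B^\top p_{t+1}\ne0$. Every sequence in the class satisfies
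\begin{align*}
&2(B_t^\top p_{t+1})^\top(B_{t-1}^\top p_{t+1})\\
&\quad=|\Theta_t^\top y|^2+|\Theta_{t-1}^\top y|^2-|(\Theta_t-\Theta_{t-1})^\top y|^2\\
&\quad\ge(2\beta^2-\kappa^2)|y|^2>0.
\end{align*}
Each coordinate of $B_{t-1}^\top p_{t+1}$ is a function of $B_{t-1}u$ for a coordinate vector $u$. So \eqref{eq:blind} would give the left side mean zero. Hence no law is blind.

Let $\kappa\ge\sqrt2\beta$, and fix a costate $p$. Put $\Theta_{-1}=\beta I$ and $\Theta_t=\Theta_{t-1}R_t$. Here $R_t$ rotates a plane containing $\Theta_{t-1}^\top B^\top p_{t+1}$ by $\pm\pi/2$, with a fresh fair sign, and fixes the orthogonal complement. Then $\norm{\Theta_t-\Theta_{t-1}}=\sqrt2\beta$. Also $B_t^\top p_{t+1}$ has mean zero given the earlier signs, so this law is blind.
\end{proof}

In particular, a planar actuator of fixed gain may turn by any angle up to $89^\circ$ at every step, however small the input is compared with the noise. Turns of up to $90^\circ$ cannot be tolerated with any input bound.

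\begin{corollary}[Switching control direction]\label{cor:sign}
Let $(A,B)$ be stabilizable with $\rho(A)=1$. Suppose that no ratio of two distinct unit-modulus eigenvalues of $A$ is a root of unity. Let $B_t=s_tB$, where $(s_t)$ ranges over a nonempty closed subset of $\{-1,1\}^{\mathbb{N}_0}$ that the shift maps into itself. This class is adaptively stabilizable if and only if some finite sign pattern occurs in none of its sequences.
\end{corollary}

\begin{proof}
If every pattern occurs, the set contains all sign sequences, and fair coin tossing is blind. Conversely, let $\mu$ be blind. A probe with $Bu\ne0$ reveals the sign. Hence $\E_\mu[s_t\mid s_0,\dots,s_{t-1}]=0$ whenever $B^\top p_{t+1}\ne0$.

By \eqref{eq:pbh}, some coordinate of $B^\top p_t$ is a nonzero linear recurrence sequence. Its characteristic roots have modulus one, and no ratio of two distinct roots is a root of unity. By the Skolem--Mahler--Lech theorem \cite[Ch.~2]{everest03}, such a sequence has finitely many zeros. So the signs are eventually independent and fair, and every pattern occurs.
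\end{proof}

The missing pattern may be arbitrarily long, and the controller is not told what it is. The result applies to the plant of \cite{siriya22} with $a=\pm1$ and to integrator chains of any length. It is related in spirit to the theorem of Schnorr and Stimm \cite{schnorr72} that a finite automaton can gamble successfully on any non-normal sequence.

\begin{corollary}[Hidden Markov input matrix]\label{cor:markov}
Let $B_t=B^{(\theta_t)}$, where $B^{(1)},\dots,B^{(K)}$ are distinct. Let $(\theta_t)$ be an unobserved, irreducible, aperiodic Markov chain with transition matrix $(P_{ij})$ and arbitrary initial law. Put $\bar B^{(i)}:=\sum_jP_{ij}B^{(j)}$ and $\bar B:=[\bar B^{(1)}\ \cdots\ \bar B^{(K)}]$. This class is adaptively stabilizable if and only if $\rho(A)\le1$ and $(A,\bar B)$ is stabilizable.
\end{corollary}

\begin{proof}
We may assume $\rho(A)\le1$. There is a $u$ for which the vectors $B^{(i)}u$ are distinct, so this probe reveals the mode. Every mode has positive probability at all large times. A blind law therefore gives $\bar B^\top p_t=0$ for all large $t$, and by \eqref{eq:pbh} the pair $(A,\bar B)$ is not stabilizable.

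Conversely, suppose $A^\top w=\lambda w$ and $\bar B^\top w=0$, with $w\ne0$ and $|\lambda|=1$. The real or the imaginary part of $\lambda^{-t}w$ is a costate. For this costate, the chain whose initial law is a row of $(P_{ij})$ is blind.
\end{proof}

Say that $\cD$ has \emph{zero entropy} if, for each $\epsilon>0$, its prefixes of length $T$ have an $\epsilon$-net of size $e^{o(T)}$ in the supremum norm.

\begin{corollary}[Zero entropy]\label{cor:entropy}
Let $\rho(A)\le1$. Let $\cD\subset\mathcal{B}^{\mathbb{N}_0}$ be nonempty, closed, mapped into itself by the shift, and of zero entropy. Then $\cD$ is adaptively stabilizable if and only if no $b\in\cD$ and costate $p$ satisfy $b_t^\top p_{t+1}=0$ for all $t$.
\end{corollary}

\begin{proof}
If such a pair exists, the point mass at $b$ is blind. Suppose none exists, and write $\bar p_t:=p_t/|p_t|$. By compactness of $\cD$ and of the unit sphere of $\cC$, there are $N_0$ and $\delta_0>0$ with $\sum_{t<N_0}|b_t^\top\bar p_{t+1}|^2\ge\delta_0$ for all $b\in\cD$ and all costates. Shifting time gives
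\begin{equation}\label{eq:energy}
\sum_{t<T}|b_t^\top\bar p_{t+1}|^2\ge\delta_0\lfloor T/N_0\rfloor.
\end{equation}
Suppose that $\mu\in\mathcal{P}(\cD)$ is blind with costate $p$. Fix coordinate vectors $u_t$. Then $g_t:=\bar p_{t+1}^\top B_tu_t$ is a bounded martingale difference sequence. For each $b'$ in the $\epsilon$-net, the sum $\sum_{t<T}g_t\,\bar p_{t+1}^\top b'_tu_t$ is $CT$-sub-Gaussian. Its maximum over the net thus has expectation $o(T)$, uniformly in $(u_t)$. Taking $b'$ nearest to $(B_t)$ gives $\E\sum_{t<T}g_t^2\le C\epsilon T+o(T)$. Averaging over all choices of the coordinate vectors gives
\[
\E\sum_{t<T}|B_t^\top\bar p_{t+1}|^2\le mC\epsilon T+o(T).
\]
This contradicts \eqref{eq:energy} for small $\epsilon$.
\end{proof}

By Lemma \ref{lem:blind}, the condition in Corollary \ref{cor:entropy} is necessary even if the whole sequence $b$ is announced in advance. For these classes, not knowing the sequence costs nothing in terms of stabilizability. The simplest case is a single constant sequence, where the condition is stabilizability of $(A,B)$.

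\section{Conclusion}
We characterized the exogenous variations of the input matrix under which a stochastic linear system can be kept mean square bounded by bounded controls. Under A1--A2, the only obstructions are an exponentially unstable mode and a blind law. In their absence, one controller bounds all moments for every positive input bound.

The moment bounds depend on the position of a suitable table in the enumeration, and may be very large. Efficient controllers for particular classes, such as that of Corollary \ref{cor:drift}, remain to be designed. The theorem does not cover output feedback or heavy-tailed disturbances. Nor does it cover input matrices that react to the state, for which the factorization \eqref{eq:payoff} can fail.

\appendix

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Work in complex Jordan coordinates for $A$. Write $x_{\mathrm{s}}$ for the part belonging to eigenvalues in the open unit disk. For a block $\omega$ with eigenvalue $\lambda$ of modulus one, number its coordinates $x_{\omega,1},x_{\omega,2},\dots$ so that
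\begin{equation}\label{eq:jordan}
(A^tx)_{\omega,i}=\sum_{l\le i}\binom{t}{i-l}\lambda^{t-i+l}x_{\omega,l}.
\end{equation}
We claim that, uniformly in $h\ge1$,
\begin{equation}\label{eq:weights}
\norm{x}_h^2\asymp|x_{\mathrm{s}}|^2+\sum_{\omega,i}h^{1-2i}|x_{\omega,i}|^2.
\end{equation}
By duality, it suffices to show that every linear functional $y$ satisfies
\[
\sum_{k<h}|y\circ F^k|^2\asymp|y_{\mathrm{s}}|^2+\sum_{\omega,i}h^{2i-1}|y_{\omega,i}|^2.
\]
The Euclidean norm is equivalent to the norm of the Jordan coordinates, so we may treat each block separately. The upper bound follows from \eqref{eq:jordan} and from geometric decay on the stable part. The term $k=0$ gives the lower bound on the stable part, and also on every block when $h$ is bounded.

For large $h$, the $(\omega,1)$ coordinate of $y\circ F^k$ has modulus
\[
\Big|\sum_i\binom{Nk}{i-1}\lambda^{1-i}y_{\omega,i}\Big|.
\]
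Consider the functions $k\mapsto h^{1-i}\binom{Nk}{i-1}$ under the uniform measure on $\{0,\dots,h-1\}$. Their Gram matrix converges to that of the functions $s\mapsto(Ns)^{i-1}/(i-1)!$ in $L^2[0,1]$, which is positive definite. This gives the lower bound and proves \eqref{eq:weights}.

The same argument with $N=1$ describes the norm defined by $\Gamma_t$. The weights for $h$ and $Nh$ are comparable, which proves 1). Part 2) follows from \eqref{eq:jordan} and \eqref{eq:weights}, since $h^{1/2-i}\binom{t}{i-l}\le Ch^{1/2-l}$ for $t\le Nh$. Part 3) follows by comparing weights.

For 4), suppose first that $\Pi x=0$. Restrict $F$ to the real invariant subspace $\ker\Pi$, and let $\tilde G$ be the analogue of $G_h$ for this restriction. By \eqref{eq:weights}, applied also to the restriction, $|\tilde G^{-1/2}w|\asymp\norm{w}_h\le Ch^{-1/2}|w|$ on $\ker\Pi$. By 2), the operators $L_k:=\tilde G^{-1/2}F^{h-1-k}$ on $\ker\Pi$ have norm at most $Ch^{-1/2}$. The inputs
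\[
a_k^*:=-L_k^\top\tilde G^{-1/2}F^hx
\]
steer $x$ to zero and satisfy the required bound.

For general $x$, steer $x-\Pi x$ in this way and add $-F^h\Pi x$ to the last input. By geometric decay, the added term has norm at most $Ch^{-1/2}\norm{x}_h$. Finally, the matrix $G_h^{-1/2}[I\ F\ \cdots\ F^{h-1}]$ has orthonormal rows. Therefore
\[
\norm{z_k}_h\le\norm{F^kx}_h+\Big(\sum_{l<k}|a_l^*|^2\Big)^{1/2}\le C\norm{x}_h.\qedhere
\]
\end{proof}

\end{document}
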